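# Inertia, Support and Parity Games: A Representation Theorem for Non-Disjunctive Rule Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Katsuno and Mendelzon's postulates describe how a knowledge base should be updated, while support and fact update describe what is expected of rules. Slota and Leite showed that the two cannot be combined on the basis of SE-models. The semantics based on causal rejection keep support and fact update but violate the postulate of inertia: an update that already holds in every answer set can create new ones.

In this paper we reconcile inertia with support and fact update for finite sequences of propositional non-disjunctive programs. We state four of Katsuno and Mendelzon's postulates for answer sets, requiring inertia and consistency only of sequences with no odd cycle and no conflict inside a single program. We add two postulates on facts and two locality postulates. The refined dynamic stable model semantics satisfies all of these except inertia. We prove that exactly one semantics satisfies all eight. It is defined by a parity condition on the ages of rules, it respects support, and it generalises answer sets.

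Query answering under this semantics is coNP-complete. Checking a model is logspace-equivalent to solving a parity game, and the lower bound holds for every semantics that satisfies the first six postulates. Finally, we give a monotonic characterisation of programs under which the semantics is syntax-independent, and show that it is exact for programs without internal conflicts.

**Keywords:** belief update, answer-set programs, rule update, inertia, support, parity games

## 1 Introduction

Answer-Set Programming (Gelfond and Lifschitz 1988) represents knowledge by rules that give reasons for their conclusions. When the represented world changes, new rules arrive, and one has to decide what the old and new rules mean together.

In classical logic the corresponding question has a standard answer. Katsuno and Mendelzon (1991) proposed postulates for update, the *KM postulates*, and described all operators that satisfy them. Their second postulate, which we call *inertia*, says that an update changes nothing if it already holds in every state considered possible.

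Rule updates developed differently. Leite and Pereira (1997) argued that rules, and not only their conclusions, should persist. This led to the semantics based on *causal rejection*, in which a rule stays in force unless a later applicable rule contradicts it (Alferes et al. 2000; Eiter et al. 2002; Leite 2003). Eiter et al. (2002) found that most KM postulates fail in this approach. The *refined dynamic stable model* semantics, or RD-semantics (Alferes et al. 2005; Banti et al. 2005), repaired the most visible failure of inertia by becoming immune to tautologies. Šefránek (2006) studied further irrelevant updates, related them to inertia, and argued that this postulate has to be modified in the presence of default assumptions.

Slota and Leite (2014) started from the postulates instead. They transferred the KM framework to SE-models and then proved that no operator invariant under strong equivalence respects both *support* and *fact update*. Among the ways forward they named richer semantic characterisations and a return to the syntactic semantics. Their later RE-models and exception-based operators (Slota and Leite 2012, 2017) combine a form of syntax independence with support and fact update, staying close to the early causal rejection semantics. To our knowledge, this line of work has not produced a semantics that respects both properties and is determined by KM-style postulates on answer sets.

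We give such a semantics for finite sequences of propositional non-disjunctive programs. Inertia and consistency cannot be required of all sequences, so we require them of the *regular* ones, which have no odd cycle and no conflict inside a single program. Conflicts between different programs are allowed. Our main theorem states that four KM postulates, two postulates on facts and two locality postulates hold for exactly one semantics. Since the RD-semantics satisfies seven of the eight, the theorem also identifies which of its models must be discarded to obtain inertia.

The answer is that a model is kept if it has a justification in which, on every cycle, one of the most recent rules is being *blocked* rather than *applied*. This is a parity condition whose priorities are the times at which the rules arrived. The connection does not depend on the locality postulates: every semantics satisfying the other six assigns the solution of a parity game as the unique model of a simple sequence of updates.

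The work builds on several earlier ideas. Justification graphs with conditions on their infinite paths come from justification theory (Denecker et al. 2015), whose nested systems capture nested fixpoints (Marynissen et al. 2022). There the nesting is chosen by the modeller, whereas here it is derived from postulates. The view of default assumptions as an initial program is discussed by Kahle (2021). Our proofs of consistency and inertia extend to sequences two results on finite programs without odd cycles: such programs have answer sets (Fages 1994) and are cautiously monotonic (Turner 2001).

Section 2 fixes the notation. Section 3 presents the postulates, the semantics, the representation theorem and the complexity results. Section 4 treats syntax independence and the limits of the postulates, and Section 5 concludes. Most proofs are in the appendices.

## 2 Preliminaries

We work over a finite set of atoms $\mathcal A$. A *literal* is an atom $p$ or a *default literal* ${\sim}p$. The complement of a literal $L$ is $\overline L$, and $\overline X=\{\overline L\mid L\in X\}$. A set of literals $X$ is *consistent* if $X\cap\overline X=\emptyset$. An *interpretation* is a maximal consistent set of literals.

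### 2.1 Belief Update

We refer to the following KM postulates for an operator $\diamond$ on propositional formulae.

- **(B1)** $\phi\diamond\mu\models\mu$.
- **(B2)** If $\phi\models\mu$, then $\phi\diamond\mu\equiv\phi$.
- **(B3)** If $\phi$ and $\mu$ are satisfiable, so is $\phi\diamond\mu$.
- **(B4)** Equivalent arguments yield equivalent results.
- **(B5)** $(\phi\diamond\mu)\land\nu\models\phi\diamond(\mu\land\nu)$.
- **(B6)** If $\phi\diamond\mu\models\nu$ and $\phi\diamond\nu\models\mu$, then $\phi\diamond\mu\equiv\phi\diamond\nu$.
- **(B8)** $(\phi\lor\psi)\diamond\mu\equiv(\phi\diamond\mu)\lor(\psi\diamond\mu)$.

Postulate (B7) concerns disjunctions of updates and is not treated here.

### 2.2 Logic Programming and Rule Updates

A *rule* $\pi$ has a literal $H(\pi)$ as its head and a consistent set of literals $B(\pi)$ as its body. It is *applicable* in an interpretation $J$ if $B(\pi)\subseteq J$. A *program* is a set of rules. We write $J\models P$ if $J$ contains the head of every rule of $P$ that is applicable in $J$. A *fact set* is a consistent set of literals, read as a program of rules with empty bodies.

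A *dynamic logic program* (DLP) is a sequence of programs $\mathbf P=\langle P_1,\dots,P_n\rangle$ with $n\ge0$. The rules of $P_i$ have *level* $i$, and occurrences of a rule at different levels count as different rules. We reserve level $0$ for the *defaults*, the facts ${\sim}p$ for $p\in\mathcal A$.

A *rule update semantics* $\mathsf S$ assigns a set of interpretations, the *$\mathsf S$-models*, to every DLP over every alphabet. In expressions such as $\mathsf S(\mathbf P,U,\mathbf Q)$, commas denote concatenation. The semantics *respects support* if every atom in a model $J\in\mathsf S(\mathbf P)$ is the head of a rule of $\mathbf P$ that is applicable in $J$.

**Definition 1 (RD-semantics; Alferes et al. 2005).** A rule of level $i\ge0$ is *rejected* in $J$ if some rule of level $j\ge i$ has the complementary head and is applicable in $J$. We have $J\in\mathsf{RD}(\mathbf P)$ if $J$ is the least set of literals closed under the rules of levels $0,\dots,n$ that are not rejected in $J$.

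The unrejected rules of level $0$ are the default assumptions of the original definition. For a single program, the RD-models are its answer sets (Alferes et al. 2005).

**Definition 2 (Regular DLP).** The *dependency graph* of $\mathbf P$ has the literals as vertices. For every rule with head $L$ and body literal $M$, it has the edges $L\to M$ and $\overline L\to\overline M$.

- $\mathbf P$ is *call-consistent* if no path leads from a literal to its complement.
- A program is *conflict-free* if any two of its rules with complementary heads have complementary literals in their bodies.
- $\mathbf P$ is *regular* if it is call-consistent and each $P_i$ is conflict-free.

A normal program, that is, one whose heads are atoms, is regular exactly when it has no cycle through an odd number of negations. Inserting a fact set into a regular DLP keeps it regular.

### 2.3 Parity Games

A *parity game* is a finite directed graph whose vertices, called *positions*, belong to one of the players Even and Odd and carry natural numbers called *priorities*. The owner of the current position chooses the next move and loses if there is none. Even wins an infinite play if the highest priority that occurs infinitely often is even, and Odd wins it otherwise. *Solving* a game means deciding whether Even wins from a given position.

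**Theorem 3 (Positional determinacy; Emerson and Jutla 1991; Zielonka 1998).** The positions of a parity game split into a winning region for each player. Each player has a strategy that depends only on the current position, keeps the play in that player's region, and wins from every position of that region.

## 3 Rule Updates Based on Parity Models

Like Eiter et al. (2002), we take the current knowledge to be a DLP and read the KM postulates as statements about its models. In the following, $\mathbf P,\mathbf Q$ range over DLPs, $U,V$ over programs and $F$ over fact sets. The numbering follows Section 2.1.

- **(U1)** If $J\in\mathsf S(\mathbf P,U)$, then $J\models U$.
- **(U2)** If $\mathbf P$ is regular and $J\models U$ for all $J\in\mathsf S(\mathbf P)$, then $\mathsf S(\mathbf P,U)=\mathsf S(\mathbf P)$.
- **(U3)** If $\mathbf P$ is regular, then $\mathsf S(\mathbf P)\neq\emptyset$.
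- **(U5)** If $J\in\mathsf S(\mathbf P,U)$ and $J\models V$, then $J\in\mathsf S(\mathbf P,U\cup V)$.

Note that the update $U$ in (U2) is arbitrary. The next two postulates concern facts. Let $U-F$ be $U$ without the rules whose heads lie in $F\cup\overline F$.

- **(F1)** A sequence of fact sets has exactly one $\mathsf S$-model. It contains an atom $p$ if and only if some set in the sequence contains $p$ and no later set contains ${\sim}p$.
- **(F2)** $\mathsf S(\mathbf P,U,F,\mathbf Q)=\mathsf S(\mathbf P,F,U-F,\mathbf Q)$.

Postulate (F1) is fact update. Postulate (F2) says that rules persist: a new fact replaces the older rules about its own atom, and the other rules react to it as if it had come first. Thus, when $\{p\leftarrow q.\;\;q.\}$ is updated by $\{{\sim}q.\}$, the rule $p\leftarrow q$ is evaluated with $q$ false. This is the example on which updates based on SE-models fail.

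We call these six conditions the *basic postulates*.

**Example 4 (Causal rejection violates inertia).** Consider

$$P_1=\{q.\},\qquad P_2=\{p\leftarrow q.\},\qquad P_3=\{{\sim}q\leftarrow{\sim}p.\}.$$

The only RD-model of $\langle P_1,P_2\rangle$ is $\{p,q\}$. It satisfies $P_3$, which is merely the contrapositive of $P_2$. Nevertheless, $\langle P_1,P_2,P_3\rangle$ has the additional RD-model $\{{\sim}p,{\sim}q\}$. There the new rule makes $q$ false, so $p$ loses its support, and this is what makes the new rule applicable. The update triggers itself, contrary to (U2).

It remains to say how rules that arrive together relate to rules that arrive one at a time. In the spirit of (B8), we can treat a program as the disjunction of the orders in which its rules could have arrived.

- **(U8)** If $U$ is non-empty and conflict-free, then $\mathsf S(\mathbf P,U,\mathbf Q)$ is the union of the sets $\mathsf S(\mathbf P,\{\pi_1\},\dots,\{\pi_k\},\mathbf Q)$ over all enumerations $\pi_1,\dots,\pi_k$ of $U$.

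This will suffice for regular DLPs. To cover all DLPs, we use instead two more technical *locality postulates*, which refer to a candidate model $J$. Let $\mathbf P^J$ be obtained from $\mathbf P$ as follows. Delete each inapplicable rule whose head is in $J$. From the body of each rule whose head is not in $J$, delete the literals that belong to $J$.

- **(L1)** $J\in\mathsf S(\mathbf P)$ if and only if $J\in\mathsf S(\mathbf P^J)$.
- **(L2)** Let $U$ and $V$ be disjoint, and suppose that $J$ contains all heads of $U$ or no head of $V$. Then $J\in\mathsf S(\mathbf P,U\cup V,\mathbf Q)$ if and only if $J\in\mathsf S(\mathbf P,U,V,\mathbf Q)$.

By (L1), a rule in favour of $J$ matters only if it is applicable, and a rule against $J$ matters only through the body literals that stop it. By (L2), $J$ must survive the order in which the rules against it come last, so a rule cannot be overridden by one that arrived with it.

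We now construct a semantics that satisfies all of these postulates.

**Definition 5 (Explanation).** Let $W$ be a consistent set of literals. An *explanation of $W$ in $\mathbf P$* selects, for every $L\in W$:

1. a *reason*, which is a rule of some level $i(L)\ge0$ with head $L$ and body contained in $W$;
2. for every rule $\sigma$ with head $\overline L$ and level at least $i(L)$, called an *objection* to $L$, a *blocker*, which is a literal $M\in W$ with $\overline M\in B(\sigma)$.

The *graph* of the explanation has vertex set $W$. It has a *support edge* of level $i(L)$ from $L$ to each literal in the body of its reason. For each objection to $L$, it has a *blocking edge* from $L$ to the blocker, whose level is that of the objection.

By a *cycle* we mean any non-empty closed walk.

**Definition 6 (Parity model).** A cycle is *good* if one of its edges of highest level is a blocking edge. A *justification* is an explanation in which all cycles are good, and a set that has one is *justified*. The *parity models* of $\mathbf P$ are its justified interpretations. Their set is denoted by $\mathsf{PM}(\mathbf P)$.

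If support edges of level $i$ are given priority $2i-1$ and blocking edges of level $i$ priority $2i$, then a cycle is good exactly when its highest priority is even.

**Example 7.** In Example 4, the explanation of $\{p,q\}$ has a support edge $p\to q$ of level 2 and a blocking edge $q\to p$ of level 3, so its cycles are good. The explanation of $\{{\sim}p,{\sim}q\}$ has a blocking edge ${\sim}p\to{\sim}q$ of level 2 and a support edge ${\sim}q\to{\sim}p$ of level 3, so it is not a justification. The only parity model is $\{p,q\}$.

For $\langle P_1,P_3,P_2\rangle$ the levels are exchanged and the only parity model is $\{{\sim}p,{\sim}q\}$. This too is what inertia demands, because $q$ is already false when $p\leftarrow q$ arrives. So the order of two rules can matter even when their heads do not conflict.

**Proposition 8 (Parity models and RD-models).**

a) $J\in\mathsf{RD}(\mathbf P)$ if and only if $J$ has an explanation in which every cycle contains a blocking edge.

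b) $\mathsf{PM}(\mathbf P)\subseteq\mathsf{RD}(\mathbf P)$, and $\mathsf{PM}$ respects support.

c) The two semantics agree on $\mathbf P$ if its dependency graph is acyclic, or if all its rules with non-empty bodies have the same level. In particular, the parity models of a single program are its answer sets.

*Proof.* See Appendix A. ∎

**Theorem 9 (The postulates are satisfiable).** The semantics $\mathsf{PM}$ satisfies the basic postulates, (U8), (L1) and (L2). The semantics $\mathsf{RD}$ satisfies all of them except (U2).

*Proof.* See Appendix A. ∎

Conversely, the basic postulates alone determine the outcome when rules arrive one head at a time. Call a DLP *elementary* if it is call-consistent and each of its programs is either a fact set or a set of rules with a common head. Elementary DLPs are regular.

**Proposition 10.** If $\mathsf S$ satisfies the basic postulates and $\mathbf P$ is elementary, then $\mathsf S(\mathbf P)=\mathsf{PM}(\mathbf P)$, and this set has exactly one element.

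*Proof.* See Appendix B. ∎

This leads to our main result.

**Theorem 11 (Representation theorem).** For a rule update semantics $\mathsf S$, the following are equivalent:

a) $\mathsf S$ satisfies the basic postulates, (L1) and (L2).

b) $\mathsf S(\mathbf P)=\mathsf{PM}(\mathbf P)$ for every DLP $\mathbf P$.

Moreover, if $\mathsf S$ satisfies the basic postulates and (U8), then $\mathsf S(\mathbf P)=\mathsf{PM}(\mathbf P)$ for every regular DLP $\mathbf P$.

*Proof.* See Appendix B. ∎

Neither support nor agreement with answer sets was postulated. By Proposition 8, both follow from condition a).

We turn to computational complexity. *Model checking* for $\mathsf S$ is the problem of deciding, given $\mathbf P$ and $J$, whether $J\in\mathsf S(\mathbf P)$. The reductions in a) and b) are logspace many-one reductions.

**Theorem 12 (Computational complexity).**

a) If $\mathsf S$ satisfies the basic postulates, then solving parity games reduces to model checking for $\mathsf S$. This holds even for elementary DLPs in which no rule contains both an atom and a default literal.

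b) Model checking for $\mathsf{PM}$ reduces to solving parity games.

c) Deciding whether a literal belongs to all parity models of a DLP is coNP-complete.

*Proof.* See Appendix C. ∎

Thus model checking for $\mathsf{PM}$ reduces to model checking for any other semantics that satisfies the basic postulates. Every algorithm for parity games applies to it, for instance the quasi-polynomial one of Calude et al. (2017). Query answering has the same complexity as for a single normal program.

## 4 Syntax Independence and the Limits of the Postulates

Postulate (B4) is the one that caused the impossibility result of Slota and Leite (2014). They asked for a characterisation of programs that is richer than SE-models and adequate for updates. Notions of equivalence under updates were studied by Leite (2003), Inoue and Sakama (2004) and Slota and Leite (2012). For the semantics singled out by Theorem 11, the following one is appropriate.

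**Definition 13 (H-model).** An *H-interpretation* is a pair $(X,L)$ of a consistent set of literals $X$ and a literal $L\notin X$, where $X$ is required to be an interpretation if $\overline L\in X$. It is an *H-model* of a program $P$ if $P$ has no rule with head $L$ and body contained in $X$. The set of H-models of $P$ is denoted by $[\![P]\!]_{\mathsf H}$.

So $X$ is a three-valued interpretation that is tested against the rules for one head. Like SE-models, H-models are monotonic: $[\![P\cup Q]\!]_{\mathsf H}=[\![P]\!]_{\mathsf H}\cap[\![Q]\!]_{\mathsf H}$. They separate the strongly equivalent programs $\{p.\;\;q.\}$ and $\{p\leftarrow q.\;\;q.\}$, since $(\emptyset,p)$ is an H-model of the second only.

**Theorem 14 (Syntax independence).** If $[\![P]\!]_{\mathsf H}=[\![Q]\!]_{\mathsf H}$, then

$$\mathsf{PM}(\mathbf P,P\cup R,\mathbf Q)=\mathsf{PM}(\mathbf P,Q\cup R,\mathbf Q)$$

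for all DLPs $\mathbf P,\mathbf Q$ and all programs $R$. If $P$ and $Q$ are conflict-free, the converse holds as well.

*Proof.* See Appendix D. ∎

A rule whose head occurs in its body excludes no H-interpretation. Hence such tautologies can be added to any program of any DLP without changing the parity models.

The next result shows that regularity cannot simply be omitted from (U2) and (U3). It also shows that two further principles must be given up: (B6), and *augmentation*, which requires $\mathsf S(\mathbf P,U,V)=\mathsf S(\mathbf P,V)$ whenever $U\subseteq V$ (Eiter et al. 2002).

**Proposition 15.** Let $\mathsf S$ satisfy the basic postulates and respect support.

a) Some normal program has no $\mathsf S$-model.

b) There are a normal program $P$ with a unique $\mathsf S$-model and an atom $c$ in that model such that $\mathsf S(P,\{c\})\neq\mathsf S(P)$.

c) $\mathsf S$ violates augmentation and the counterpart of (B6).

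*Proof.* a) By (U1), an $\mathsf S$-model of $\{p\leftarrow{\sim}p.\}$ would contain $p$, which is then unsupported.

b) We use Dix's (1991) counterexample to cautious monotonicity,

$$P=\{a\leftarrow{\sim}b.\quad c\leftarrow a.\quad b\leftarrow{\sim}a,c.\}.$$

The only supported classical model of $P$ is $K=\{a,{\sim}b,c\}$. The same is true of the regular program formed by the first two rules. So (U1), (U3) and (U5) give $\mathsf S(P)=\{K\}$. By Proposition 10, $J=\{{\sim}a,b,c\}$ belongs to $\mathsf S(\{c\},\{b\leftarrow{\sim}a,c.\})$. By (U5) and (F2), $J\in\mathsf S(\{c\},P-\{c\})=\mathsf S(P,\{c\})$.

c) Let $U=\{a\leftarrow{\sim}b.\}$ and $V=\{b\leftarrow{\sim}a.\}$. By Proposition 10, their unique models are $\{a,{\sim}b\}$ and $\{{\sim}a,b\}$. These differ although each satisfies both programs, so (B6) fails. By (U2), $\mathsf S(U,U\cup V)$ contains only the first of them. By (U5), $\mathsf S(U\cup V)$ contains both. ∎

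## 5 Conclusion

For non-disjunctive programs, inertia on regular sequences is compatible with support and fact update. Together with seven properties of the RD-semantics, it determines a unique semantics. In that semantics the age of a rule has two roles. It decides conflicts, as in causal rejection, and it also decides which circular justifications are acceptable. The second role is forced already by the basic postulates, and it is what turns model checking into a parity game.

Three limitations remain.

a) The knowledge state is a sequence of programs, and we have not condensed it into a single program.

b) Disjunctive heads and strong negation are not covered.

c) In the presence of odd cycles, all RD-models may be discarded. For example, $\langle\{c\leftarrow a,b.\;\;b\leftarrow{\sim}a.\},\{a\leftarrow{\sim}c.\}\rangle$ has the unique RD-model $\{a,{\sim}b,{\sim}c\}$ and no parity model. By Theorem 11, a semantics that keeps this model and the basic postulates must give up (L1) or (L2).

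## Appendix A Proofs: Properties of Parity Models

*Proof of Proposition 8.* a) Let $J$ be an RD-model. As the reason for $L\in J$, take an unrejected rule that derives $L$ at the earliest stage of the least fixpoint construction. The objections to $L$ are then inapplicable, so they have blockers. Support edges lead to literals derived earlier, so no cycle consists of support edges alone.

Conversely, take such an explanation of $J$. Its reasons are not rejected, because all objections have blockers. The support edges form an acyclic graph, so the reasons derive all of $J$. Finally, $J$ is closed under the unrejected rules. Indeed, an applicable rule with head $\overline L\notin J$ has no blocker, so its level is below $i(L)$ and the reason for $L$ rejects it.

b) The inclusion follows from a). The reason for an atom is applicable and is not a default, which gives support.

c) Every edge of an explanation is an edge of the dependency graph and comes from a rule with a non-empty body. So either there are no cycles, or all edges have the same level. In both cases the condition in a) agrees with Definition 6. ∎

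We use two observations throughout.

- If no edge of a justification leaves a subset of its vertices, then its restriction to that subset is again a justification.
- A parity model of $\langle\mathbf P,F\rangle$ contains $F$, because facts have no blockers. The literals of $F$ can take these facts as reasons, and then they have no outgoing edges. The same applies to $\langle\mathbf P,F,G\rangle$ when $F\cup G$ is consistent, so in that case $\mathsf{PM}(\mathbf P,F,G)=\mathsf{PM}(\mathbf P,F\cup G)$. Also, $\mathbf P$ and $\langle\mathbf P,\emptyset\rangle$ have the same justified sets.

**Lemma 16.** Both $\mathsf{PM}$ and $\mathsf{RD}$ satisfy (U1), (U5), (F1), (F2), (L1), (L2) and (U8).

*Proof.* We argue for $\mathsf{PM}$. Each step also preserves the weaker cycle condition of Proposition 8a), which gives the claim for $\mathsf{RD}$.

(U1) A rule of the last program whose head is not in $J$ is an objection. It has a blocker and is therefore inapplicable.

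(U5) The new objections are inapplicable because $J\models V$, so they have blockers. The new edges are blocking edges of the highest level, and every cycle through one of them is good.

(F1) Facts have no blockers. So $J$ has an explanation exactly when each $L\in J$ occurs as a fact later than every fact $\overline L$, defaults included. The graph has no edges.

(F2) Let $k$ and $k+1$ be the two levels concerned, and take a justification of $J$ in either DLP. Suppose that $L\in J\cap(F\cup\overline F)$ has a reason of level at most $k+1$. Since $U-F$ has no rule with head $L$, this reason is not later than $F$. Hence $L\in F$, as otherwise the fact $\overline L$ would be an objection without a blocker. Replace the reason by the fact $L$ of $F$. This only deletes edges, and the remaining objections to $L$ lie in $\mathbf Q$.

After these replacements, the choices for the literals in $F\cup\overline F$ are valid in both DLPs, and their edges have levels above $k+1$. For every other literal, the rules for and against it are the same in both DLPs, with levels $k$ and $k+1$ exchanged. Only one of these two levels is used by such rules, so the exchange affects neither the objections nor the goodness of cycles.

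(L1) Passing to $\mathbf P^J$ changes neither the possible reasons for the literals of $J$ nor the possible blockers of an objection. If several objections become identical, one blocker serves for all of them.

(L2) Let $\pi$ be a rule whose head is in $J$ and $\sigma$ a rule whose head is not. The hypothesis excludes the case $\sigma\in U$, $\pi\in V$. So the level of $\sigma$ is at least that of $\pi$ in one DLP if and only if it is in the other. These comparisons determine the objections. They also determine the good cycles, because a cycle is good exactly when it has a blocking edge whose level is at least that of each of its support edges.

(U8) If $J\in\mathsf{PM}(\mathbf P,U,\mathbf Q)$, enumerate $U$ so that the rules with heads in $J$ come first, and apply (L2) repeatedly.

Conversely, take a justification of $J$ for some enumeration and merge the levels of $U$ into one. This is a monotone change of levels, so good cycles remain good. A new objection is a rule of $U$ that opposes a reason from $U$. Since $U$ is conflict-free, it has a blocker in the body of that reason. The new blocking edge is parallel to a support edge of the same level. Replacing support edges by blocking edges of the same level keeps a cycle good, so all cycles are good. ∎

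The rest of this appendix establishes (U3) and (U2).

**Lemma 17.** Let $W$ be justified in $\mathbf P$, let $F\subseteq W$, and let $W'$ be justified in $\langle\mathbf P,F\rangle$. If $W\cup W'$ is consistent, then it is justified in $\mathbf P$. In particular, $\mathsf{PM}(\mathbf P,W)\subseteq\mathsf{PM}(\mathbf P)$.

*Proof.* Use the first justification on $W$ and the second on $W'\setminus W$, where no reason is a fact of $F$. No edge leaves $W$. So each cycle lies within $W$ or within $W'\setminus W$, and is good. ∎

**Definition 18 (Justification game).** Let $C$ and $E$ be disjoint sets of literals with $C\cup E$ consistent. The parity game $G(\mathbf P,C,E)$ has the following positions.

1. *Literals.* The play ends at a literal in $E$ with a win for Even, and at a literal outside $C\cup E$ with a win for Odd. From $L\in C$ it proceeds to $(L,n)$.
2. *Stages*, for $L\in C$ and $1\le j\le n$. At $(L,j)$, Odd either moves to a rule of level $j$ with head $\overline L$ or *passes* to $(L,j)'$. There Even either moves to a rule of level $j$ with head $L$ or *passes* to $(L,j-1)$. At $(L,0)$ the play ends, and Even wins exactly when $L$ is a default literal.
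3. *Rules $\pi$ of level $j\ge1$ with head in $C$.* The priority is $2j-1$, and Odd moves to some $M\in B(\pi)$.
4. *Rules $\sigma$ of level $j\ge1$ with head in $\overline C$.* The priority is $2j$, and Even moves to some $M$ with $\overline M\in B(\sigma)$.

All other priorities are $0$. A position at which the play ends has no moves and belongs to the loser.

**Lemma 19.** Let $E$ be justified in $\mathbf P$. Let $X$ be the set of literals in $C$ from which Even wins $G(\mathbf P,C,E)$, and let $Y=C\setminus X$.

a) $E\cup X$ is justified.

b) If $X'\subseteq C$ and $E\cup X'$ is justified, then $X'\subseteq X$.

c) If all programs of $\mathbf P$ are conflict-free and every dependency edge from $C$ ends in $C\cup E\cup\overline E$, then $E\cup\overline Y$ is justified.

*Proof.* Fix strategies as in Theorem 3. In a) and c) we keep the given justification on $E$. No edge leaves $E$, so only cycles that avoid $E$ need to be checked.

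a) From $L\in X$, let Odd keep passing while Even follows her strategy. She either moves to a rule with head $L$, or reaches $(L,0)$, in which case $L$ is a default. Take this rule or default as the reason for $L$. Odd could have moved to any objection on the way, and we take Even's reply as its blocker. The blockers and the body of the reason lie in Even's region, hence in $E\cup X$.

A cycle in $X$, repeated forever, gives a play that follows her strategy. Its highest priority is even, so the cycle is good.

b) From $L\in X'$, let Even pass until level $i(L)$, move to the reason if $i(L)\ge1$, and answer objections with their blockers. The only literals visited are those of $E\cup X'$, and she wins every finite play. An infinite play traces a walk in the graph of the justification. The edges it uses infinitely often form a cycle. This cycle is good, so Even wins.

c) The set $E\cup\overline Y$ is consistent because $C$ is consistent and disjoint from $E$. By the assumption on edges, every literal in Odd's region that a play from $C$ can reach lies in $Y\cup\overline E$.

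From $L\in Y$, let Even keep passing while Odd follows his strategy. He either moves to a rule $\sigma$ of some level $j\ge1$ with head $\overline L$, or the play reaches $(L,0)$ and $L$ is an atom. In the second case, let $\sigma$ be the default $\overline L$ and let $j=0$. Take $\sigma$ as the reason for $\overline L$. All of Even's moves from $\sigma$ stay in Odd's region, so $B(\sigma)\subseteq\overline Y\cup E$.

An objection to $\overline L$ is a rule $\pi$ with head $L$ and level $i\ge j$.

- If $i>j$, Even could have moved to $\pi$ on the way. Odd's reply is some $M\in B(\pi)\cap(Y\cup\overline E)$. Take $\overline M$ as the blocker and call the resulting edge *strict*.
- If $i=j$, conflict-freeness gives some $N\in B(\sigma)$ with $\overline N\in B(\pi)$. Take $N$ as the blocker.

Now take a cycle in $\overline Y$, complement its vertices and repeat it forever. This gives a play that follows Odd's strategy. A strict edge of level $i$ corresponds to a passage through $\pi$, with priority $2i-1$. Any other edge, of level $j$, corresponds to a passage through $\sigma$, with priority $2j$. Odd wins, so the highest priority belongs to a strict edge. This is a blocking edge of highest level, and the cycle is good. ∎

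Call a set of literals $D$ *closed* if $D=\overline D$ and no dependency edge leaves $D$. Complementation maps the dependency graph onto itself. In a call-consistent DLP, every strongly connected component of this graph is consistent.

**Lemma 20.** If $\mathbf P$ is regular, then it has a parity model. Moreover, every set justified in $\mathbf P$ is contained in a parity model.

*Proof.* Suppose that $E$ is justified and $D=E\cup\overline E$ is closed, as is the case for $E=\emptyset$. If $E$ is not an interpretation, choose a strongly connected component $C$ outside $D$ such that all edges from $C$ end in $C\cup D$. By Lemma 19, both $E\cup X$ and $E\cup\overline Y$ are justified. Their union $E'$ is consistent, so it is justified by Lemma 17 with $F=\emptyset$. Furthermore, $E'\cup\overline{E'}=D\cup C\cup\overline C$ is closed. Repeating this step yields a parity model.

If $W$ is justified, then the regular DLP $\langle\mathbf P,W\rangle$ has a parity model. This model contains $W$ and belongs to $\mathsf{PM}(\mathbf P)$ by Lemma 17. ∎

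**Lemma 21.** If $\mathbf P$ is regular and $L$ belongs to all its parity models, then $\mathsf{PM}(\mathbf P,\{L\})\subseteq\mathsf{PM}(\mathbf P)$.

*Proof.* Let $C$ be the strongly connected component of $L$, and let $R$ be the set of literals outside $C$ that are reachable from $C$. No edge leaves $R$, and $R\cap\overline C=\emptyset$ by call-consistency. Hence $D=R\cup\overline R$ is closed and disjoint from $C\cup\overline C$, and every edge from $\overline C$ ends in $\overline C\cup D$.

Let $K\in\mathsf{PM}(\mathbf P,\{L\})$ and put $E=K\cap D$, so that $E\cup\overline E=D$. No edge of a justification of $K$ leaves $E$, and none leaves $E\cup(K\cap\overline C)$. Neither set contains $L$, so both are justified in $\mathbf P$.

Apply Lemma 19 to $G(\mathbf P,\overline C,E)$. It gives a set $X\subseteq\overline C$ with $K\cap\overline C\subseteq X$ such that both $E\cup X$ and $E\cup Z$ are justified in $\mathbf P$, where $Z=C\setminus\overline X$.

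If $M\in Z$, then $\overline M\in\overline C\setminus X$, so $\overline M\notin K$. Thus $Z\subseteq K$. By Lemma 20, $E\cup X$ is contained in a parity model of $\mathbf P$, which contains $L$ by assumption. So $\overline L\notin X$, that is, $L\in Z$.

Lemma 17, with $W=E\cup Z$, $F=\{L\}$ and $W'=K$, now shows that $K$ is justified in $\mathbf P$. ∎

**Proposition 22.** $\mathsf{PM}$ satisfies (U2).

*Proof.* Let $\mathbf P$ be regular and of length $n$, and let all its parity models satisfy $U$. By (U5), $\mathsf{PM}(\mathbf P)=\mathsf{PM}(\mathbf P,\emptyset)\subseteq\mathsf{PM}(\mathbf P,U)$.

For the converse, let $J\in\mathsf{PM}(\mathbf P,U)$. Choose a maximal set $F\subseteq J$ such that

$$\mathsf{PM}(\mathbf P,F)\subseteq\mathsf{PM}(\mathbf P).\tag{1}$$

Such a set exists because $\emptyset$ satisfies (1). Since $J\in\mathsf{PM}(\mathbf P,J)$, it suffices to show that $F=J$.

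Suppose that $F\neq J$. From the graph of a justification of $J$ in $\langle\mathbf P,U\rangle$, remove the vertices in $F$ and all blocking edges of level $n+1$. Let $T$ be a strongly connected component of the remaining graph that no remaining edge leaves. There are two cases.

a) *Some $L\in T$ has a reason $\pi$ of level $n+1$.* If a support edge from $L$ ended in $T$, it would lie on a cycle with no blocking edge of level $n+1$, and this cycle would not be good. Hence $B(\pi)\subseteq F$. Every parity model of $\langle\mathbf P,F\rangle$ contains $F$ and, by (1), satisfies $U$. So it contains $L$. Lemma 21, applied to the regular DLP $\langle\mathbf P,F\rangle$, gives

$$\mathsf{PM}(\mathbf P,F\cup\{L\})=\mathsf{PM}(\mathbf P,F,\{L\})\subseteq\mathsf{PM}(\mathbf P,F).$$

b) *All reasons for literals of $T$ have level at most $n$.* Then $F\cup T$ is justified in $\langle\mathbf P,F\rangle$. The literals of $F$ take the facts of $F$ as reasons, while those of $T$ keep their reasons and the blockers of their objections in $\mathbf P$. Lemma 17 gives

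$$\mathsf{PM}(\mathbf P,F\cup T)=\mathsf{PM}(\mathbf P,F,F\cup T)\subseteq\mathsf{PM}(\mathbf P,F).$$

In both cases a larger subset of $J$ satisfies (1), contrary to the choice of $F$. ∎

*Proof of Theorem 9.* For $\mathsf{PM}$, combine Lemma 16, Lemma 20 and Proposition 22. For $\mathsf{RD}$, use Lemma 16, and note that (U3) follows from Lemma 20 and Proposition 8b). Example 4 shows that $\mathsf{RD}$ violates (U2). ∎

## Appendix B Proofs: Representation Theorem

*Proof of Proposition 10.* We show that an elementary DLP has exactly one $\mathsf S$-model, and that this model is the same for all $\mathsf S$ satisfying the basic postulates. This suffices because $\mathsf{PM}$ is such a semantics. We use induction on the number $m$ of programs that are not fact sets. The case $m=0$ is (F1).

Let $m>0$, let $U$ be the last program that is not a fact set, and let $L$ be the common head of its rules. Using (F2), move the later fact sets in front of $U$, one at a time. Each step keeps the DLP elementary and either leaves $U$ unchanged or replaces it by $\emptyset$. In the latter case the induction hypothesis applies. So we may assume that the DLP is $\langle\mathbf R,U\rangle$.

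By the induction hypothesis, $\mathsf S(\mathbf R)=\{K\}$ and $\mathsf S(\mathbf R,\{L\})=\{K'\}$, where $K$ and $K'$ do not depend on $\mathsf S$. If $K\models U$, then $\mathsf S(\mathbf R,U)=\{K\}$ by (U2).

Otherwise $\overline L\in K$. Take any $J\in\mathsf S(\mathbf R,U)$, and let $N$ be whichever of $L$ and $\overline L$ lies in $J$. By (U2), $J\in\mathsf S(\mathbf R,U,\emptyset)$. Applying (U5), (F2) and (U2) in turn, we obtain

$$J\in\mathsf S(\mathbf R,U,\{N\})=\mathsf S(\mathbf R,\{N\},\emptyset)=\mathsf S(\mathbf R,\{N\}).$$

If $N=\overline L$, the last set is $\{K\}$ by (U2). Then $J=K$ violates $U$, contrary to (U1). So $N=L$ and $J=K'$. By (U3), $\mathsf S(\mathbf R,U)=\{K'\}$. ∎

*Proof of Theorem 11.* Theorem 9 shows that b) implies a). Assume a), and fix $\mathbf P$ and $J$. Obtain $\mathbf P'$ from $\mathbf P^J$ by replacing each non-empty program with a sequence of one-rule programs, in which the rules with heads in $J$ come first. By (L1) and repeated use of (L2),

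$$J\in\mathsf S(\mathbf P)\iff J\in\mathsf S(\mathbf P').$$

By Theorem 9, the same equivalence holds for $\mathsf{PM}$.

In each rule of $\mathbf P'$, the head and body lie either wholly in $J$ or wholly in $\overline J$. So no dependency edge joins $J$ and $\overline J$, and $\mathbf P'$ is call-consistent. It is therefore elementary, and $\mathsf S(\mathbf P')=\mathsf{PM}(\mathbf P')$ by Proposition 10. This proves b).

For the last claim, let $\mathbf P$ be regular and apply (U8) to each of its non-empty programs. This expresses $\mathsf S(\mathbf P)$ and $\mathsf{PM}(\mathbf P)$ as unions over the same family of elementary DLPs. The two semantics agree on these by Proposition 10. ∎

## Appendix C Proofs: Computational Complexity

*Proof of Theorem 12.* a) We may assume that every position has a successor, since dead ends can be replaced by loops of suitable priority.

We first reduce the question whether Even wins from $v_0$ to the question whether she wins from *every* position. Add a position $r$ whose priority is odd and exceeds all others. For each original position $v$, add a position $v'$ of Even with priority $0$ and with moves to $v$ and to $r$. Redirect each original move $u\to v$ to $u\to v'$, and give $r$ the single move to $v_0'$.

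If Even wins the original game from $v_0$, she wins the new game everywhere: she moves to $r$ at the first opportunity and then follows her original strategy. If Odd wins from $v_0$, his positional strategy wins from $v_0'$. Indeed, a play either visits $r$ infinitely often, or eventually follows a play of the original game from $v_0$.

Next we encode a game as a DLP, following the usual translation of parity games into Boolean equation systems (see Mader 1997). List the positions $v_1,\dots,v_m$ in order of non-decreasing priority. Take atoms $p_1,\dots,p_m$ and put $\ell_k(\text{Even})=p_k$ and $\ell_k(\text{Odd})={\sim}p_k$. Let $\alpha_k$ be the player whose name matches the parity of the priority of $v_k$, and let $\beta_k$ be the other player. Let $F=\{\ell_k(\alpha_k)\mid1\le k\le m\}$, and define $U_k$ as follows.

- If $\beta_k$ owns $v_k$, then $U_k$ contains the rule $\ell_k(\beta_k)\leftarrow\ell_l(\beta_k)$ for each successor $v_l$ of $v_k$.
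- Otherwise $U_k$ contains one rule, with head $\ell_k(\beta_k)$ and body $\{\ell_l(\beta_k)\mid v_l\text{ is a successor of }v_k\}$.

No rule mixes atoms and default literals, so $\mathbf P=\langle F,U_1,\dots,U_m\rangle$ is call-consistent and hence elementary. Let $w_k$ be the winner from $v_k$. We claim that $J=\{\ell_k(w_k)\mid 1\le k\le m\}$ is a parity model of $\mathbf P$.

Fix strategies as in Theorem 3. Call a successor $v_l$ of $v_k$ *allowed* if $w_k$ does not own $v_k$, or if the strategy of $w_k$ selects $v_l$. For an allowed successor we have $w_l=w_k$.

- If $w_k=\beta_k$, then $U_k$ contains a rule whose body consists of the literals $\ell_l(w_l)$ of the allowed successors. Take it as the reason for $\ell_k(w_k)$. There are no objections.
- If $w_k=\alpha_k$, take the fact in $F$ as the reason. The objections are the rules of $U_k$, and each has a blocker $\ell_l(w_l)$ with $v_l$ allowed.

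So the edges from $\ell_k(w_k)$ have level $k+1$, lead to allowed successors, and are blocking edges exactly when $w_k=\alpha_k$. A cycle, repeated forever, is a play that follows the strategy of the common winner of its positions. Its position $v_k$ of largest index has the highest priority, so $\alpha_k=w_k$. Hence the cycle is good, which proves the claim.

By Proposition 10, $\mathsf S(\mathbf P)=\{J\}$. So $\{p_1,\dots,p_m\}\in\mathsf S(\mathbf P)$ exactly when Even wins from every position. Both constructions need only logarithmic space.

b) By Lemma 19a) and b), $J\in\mathsf{PM}(\mathbf P)$ exactly when Even wins $G(\mathbf P,J,\emptyset)$ from every literal of $J$. Add an initial position at which Odd chooses the literal. This game can be constructed in logarithmic space.

c) To refute the query, guess an interpretation without the given literal, together with an explanation of it. For each level $i$, form the subgraph consisting of the support edges of level at most $i$ and the blocking edges of level below $i$. All cycles are good exactly when, for every $i$, no support edge of level $i$ lies on a cycle of this subgraph. This can be tested in polynomial time.

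For hardness, a fresh atom belongs to all answer sets of a normal program exactly when the program has none. The existence of an answer set is NP-complete (Marek and Truszczyński 1991), and rules with inconsistent bodies can be deleted without affecting it. The claim follows by Proposition 8c). ∎

## Appendix D Proofs: Syntax Independence

*Proof of Theorem 14.* Suppose that $[\![P]\!]_{\mathsf H}=[\![Q]\!]_{\mathsf H}$. Then $P\cup R$ and $Q\cup R$ also have the same H-models, so we may take $R=\emptyset$. Let $k$ be the level of $P$. By symmetry, it suffices to turn a justification of $J$ in $\langle\mathbf P,P,\mathbf Q\rangle$ into one in $\langle\mathbf P,Q,\mathbf Q\rangle$.

Suppose that $L$ has a reason $\pi$ of level $k$. Then $\overline L\notin B(\pi)$ because $B(\pi)\subseteq J$, and $L\notin B(\pi)$ because a support loop is not good. So $(B(\pi),L)$ is an H-interpretation that is not an H-model of $P$. Hence $Q$ has a rule with head $L$ and body contained in $B(\pi)$. Take it as the new reason.

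Now suppose that $i(L)\le k$, and let $Y$ consist of $L$ and the blockers of its objections of level $k$. Let $\sigma\in Q$ have head $\overline L$. If $Y\cup B(\sigma)$ were consistent, it would extend to an interpretation $K$, and the H-interpretation $(K,\overline L)$ would not be an H-model of $Q$. Then some rule of $P$ with head $\overline L$ would be applicable in $K$. This is impossible, since that rule has a blocker in $Y\subseteq K$. So $\sigma$ has a blocker in $Y$, which we select.

Every edge of the new graph is an old edge or a blocking loop. A cycle made only of blocking loops is good, and inserting blocking loops into a good cycle keeps it good. So the new explanation is a justification.

For the converse, let $P$ and $Q$ be conflict-free. Without loss of generality, let $(X,L)$ be an H-model of $Q$ but not of $P$. We consider two cases.

a) *$\overline L\in X$.* Then $X$ is an interpretation. Consider the context

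$$\langle X,\;\cdot\;,X\setminus\{\overline L\}\rangle.$$

With $Q$ in the gap, let $\overline L$ take its fact of level 1 as its reason, and let the other literals of $X$ take their facts of level 3. The objections to $\overline L$ are inapplicable in $X$, so they have blockers. There are no support edges, and $X$ is a parity model.

With $P$ in the gap, a rule of level 2 with head $L$ is applicable in $X$, and no later rule has head $\overline L$. So $X$ has no explanation.

b) *$\overline L\notin X$.* Extend $X\cup\{L\}$ to an interpretation $J$ and put $Y=J\setminus(X\cup\{L\})$. Consider the context

$$\langle\{\overline L\},\;\cdot\;,X\cup\overline Y,\{M\leftarrow L\mid M\in Y\}\rangle.$$

With $P$ in the gap, let $L$ take a reason from $P$ whose body lies in $X$. By conflict-freeness, its objections have blockers in that body. The literals of $X$ take their facts of level 3, and each $M\in Y$ takes the rule $M\leftarrow L$. The graph is acyclic, so $J$ is a parity model.

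With $Q$ in the gap, the fact $\overline L$ forces the reason for $L$ to come from $Q$, and the facts in $\overline Y$ force each $M\in Y$ to have the reason $M\leftarrow L$. The body of the reason for $L$ is not contained in $X$, so it contains $L$ or some $M\in Y$. Either way there is a cycle of support edges, and $J$ is not a parity model. ∎
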